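# ON A QUASI-LINEAR EQUATION IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the recurrence $u(x)=\max_i\sum_k p_i(k)u(x-k)$ on $\mathbb Z^d$, with finitely many non-negative coefficients and with steps $k$ that lie in an open half-space and generate the lattice. We prove that in every direction $t$ interior to the cone of the steps,
$$u(nt+O(1))=\lambda^n n^{-\alpha+o(1)},$$
and we give a variational formula for $\alpha$ in terms of exponents of controlled Brownian motions. Ties and degeneracies among the operations are unrestricted. An example shows that the factor $n^{o(1)}$ cannot in general be replaced by one lying between positive constants.

## §1. Introduction

This paper proves a limit theorem for the recurrence
$$u(x)=\max_i\sum_k p_i(k)\,u(x-k),\qquad x\in\mathbb Z^d,\ x\ne0. \tag{1}$$
The index $i$ runs over finitely many *operations*, and each $p_i\ge0$ has finite non-empty support. The points of these supports are the *steps*. We set $u(0)=1$, and $u(x)=0$ when $x$ is not a sum of steps. Our assumptions on the steps and on a direction $t\in\mathbb R^d$ are the following.

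(2) (a) Some linear form is positive on all the steps.

(b) The steps generate $\mathbb Z^d$, and $t$ is interior to the cone they span.

For the study of $u(nt)$ with integral $t$, condition (b) is only a normalization. One keeps the steps in the smallest face of the cone containing $t$, and passes to the lattice they generate.

We shall show, in Theorem 2, that there are $\lambda>0$ and $\alpha\ge0$ such that
$$u(x_n)=\lambda^n n^{-\alpha+o(1)}\qquad\text{whenever } x_n\in\mathbb Z^d,\ x_n=nt+O(1). \tag{3}$$
The exponent $\alpha$ is determined by $t$ and by the means and covariances of certain step distributions.

Bellman [3, §4] met the one-variable recurrence in a decision problem, where the solution behaves like a pure exponential. For a single operation in $d$ variables, $\alpha=(d-1)/2$; cf. [11]. The general recurrence governs the running times of backtracking algorithms. Eppstein [7] identified $\lambda$ and showed that $\lambda^n$ is correct to within a polynomial factor. The degree of that factor is our subject.

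Ties between operations can produce unexpected exponents, as was found for controlled martingales in [8]. The closest earlier result is that of Armstrong and Zeitouni [2], who build on [1]. They assume that all operations have the same drift and that the limiting parabolic equation has a smooth positive self-similar solution, as it does in the uniformly elliptic case. Under a reachability condition they obtain bounds to within constant factors, which in that setting is more precise than (3).

In (1) the operations may have different drifts and fluctuate in different subspaces. An optimal policy may then use one of them $n$ times and another $n^{1/2}$ times. We therefore give each operation its own scale. We show that the cost of passing from one system of scales to another is the length of a shortest path, and that the element of length is a Brownian exponent. We do not evaluate these exponents in closed form in general.

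Throughout, $C$ and $c$ denote positive constants. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are componentwise.

## §2. The Homogeneous Equation

Apart from the initial conditions, $\exp(w\cdot x)$ satisfies (1.1) when $\max_i\phi_i(w)=1$, where
$$\phi_i(w)=\sum_k p_i(k)\exp(-w\cdot k).$$
As in [7], choose $w$ to minimize $w\cdot t$ subject to $\phi_i(w)\le1$ for all $i$, and put
$$\lambda=\exp(w\cdot t),\qquad \mu_i(k)=p_i(k)\exp(-w\cdot k),\qquad v(x)=\exp(-w\cdot x)\,u(x). \tag{1}$$
The minimum exists, because the constraints bound each $w\cdot k$ from below and $t$ is a strictly positive combination of all the steps.

Call an operation *critical* if $\phi_i(w)=1$, and let $I=\{1,\dots,q\}$ be the set of these. For $i\in I$ let $m_i$ be the mean of the distribution $\mu_i$. By (1.2a) the constraints can be satisfied strictly, so the Kuhn–Tucker theorem gives at least one representation
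$$t=\sum_{i\in I}\theta_i m_i,\qquad \theta_i\ge0. \tag{2}$$

Consider the process in which operation $i$ yields the vector $k$ with probability $\mu_i(k)$, and otherwise terminates the process. By (1.1), $v(x)$ is the largest probability of collecting exactly $x$. Randomization and memory do not increase this probability.

We next separate the contributions of the critical operations. Let the covariance of $\mu_i$ have rank $d_i\ge0$, and write it as $\sigma_i\sigma_i^T$ with $\sigma_i$ a $d\times d_i$ matrix. A step of operation $i$ is $m_i+\sigma_i\eta$, where $\eta$ is bounded and has mean zero and identity covariance. We represent this step by the vector $(1,\eta)$ of $H_i=\mathbb R\oplus\mathbb R^{d_i}$.

Put $H=\bigoplus_{i\in I}H_i$ and $h=\dim H$. A vector of $H$ has *time coordinates* $\tau_i$ and *space coordinates* $\beta_i$. Define
$$L(\tau,\beta)=\sum_{i\in I}(\tau_im_i+\sigma_i\beta_i),\qquad W=\ker L. \tag{3}$$
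For a positive vector $N=(N_1,\dots,N_q)$, let $D_N$ multiply $\tau_i$ by $N_i$ and $\beta_i$ by $N_i^{1/2}$. Let $Q_N=D_N[-1,1]^h$, and let $|Q_N|$ be its volume. We write $n^a=(n^{a_1},\dots,n^{a_q})$ and $1=(1,\dots,1)$.

## §3. A Hitting Problem

Give each $i\in I$ its own *stack* of independent steps $(1,\eta)$, with partial sums $Z_i(j)\in H_i$. From a starting point $X\in H$, the position after $M_i$ draws from the $i$th stack is
$$X-\sum_iZ_i(M_i).$$
A *policy* draws from the stacks in an order depending on what it has seen, and eventually stops. It may use $X$ and auxiliary random variables, these being jointly independent of the stacks. It has *budget* $N$ if its final counts satisfy $M\le N$. For such representations, cf. [5], [9].

We also use Brownian stacks. Here $Z_i(\tau)$ has time coordinate $\tau\ge0$, and its space coordinate is a standard Brownian motion. A policy makes finitely many moves, each of which advances one count by a real amount.

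For a subspace $V\subset H$ and $1\le B\le N$, let $P_V(N,B)$ be the supremum of the probability of stopping in $V+Q_B$ with budget $N$, when $X$ is uniform on a translate of $Q_N$. The supremum is over policies and translates. Define $G_V(N,B)$ in the same way with Brownian stacks, for $0<B\le N$. Both quantities increase with $V$ and with $B$. Stopping at once, and Brownian scaling, give
$$P_V(N,B),\ G_V(N,B)\ \ge\ |Q_B|/|Q_N|,\qquad G_V(N,B)=G_{D_N^{-1}V}(1,B/N). \tag{1}$$

We shall use three elementary facts.

*The exchange principle.* Given a policy and a vector of counts $M^0$ independent of the stacks, we may first advance the counts to $M^0$ and then simulate the policy, using the recorded draws before any new ones. On the event $M\ge M^0$, the final position is unchanged.

*Confinement.* Put $r_n=(\log n)^{2/3}$. Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. Suppose that the budgets are bounded by a power of $n$, and apply Hoeffding's inequality to all intervals of each stack. Outside a negligible event,

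(2) every stretch of play with counts $M$ has displacement in $r_nQ_{M+1}$.

For Brownian stacks with unit budgets, the displacement likewise stays in $r_nQ_1$.

*Local estimates.* The space coordinate of $Z_i(j)$ lies in the unit cube centered at $\beta$ with probability at most
$$C(1+j)^{-d_i/2}\exp\bigl(-c|\beta|^2/(1+j)\bigr). \tag{3}$$
For a cube of sufficiently large fixed side, with $|\beta|=O(j^{1/2})$ and $j$ large, the probability is at least $cj^{-d_i/2}$. Both statements follow from the lattice local limit theorem [4, §22]. For (3), split the sum into halves and apply Hoeffding's inequality to the half with the larger displacement.

**Lemma 1.** *The following hold with constants independent of $V$. Parts (a) and (b) hold for $G$ as well.*

*(a) Let $R\ge2$. Suppose that the starting point has a density at most $R/|Q_N|$, carried by a translate of $RQ_N$. Then a policy with budget $RN$ stops in $V+RQ_B$ with probability at most $R^CP_V(N,B)$.*

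*(b) If $B'\le B\le N$, then $P_V(N,B')\ge cP_V(N,B)P_V(B,B')$.*

*(c) Let the components of $N\ge1$ be powers of $2$, and let $B\ge1$. From any starting point, a policy stops in $V+Q_B$ with counts satisfying $N\le M+1<2N$ with probability at most $CP_V(N\vee B,B)$.*

**Proof.** (a) Cover the support of the density by translates of $Q_N$, the target by translates of $V+Q_B$, and the possible final counts by boxes $M^0+[0,N]$. At most $R^C$ pieces are needed in each case.

Fix one piece of each kind, take the starting point uniform on its piece, and apply the exchange principle. Conditionally on the first $M^0$ draws, the position is uniform on a translate of $Q_N$, and a budget $N$ suffices for the rest. Translating the target is equivalent to translating the starting point. The probability in question is thus at most $P_V(N,B)$. Summing over the pieces proves (a).

(b) Take nearly optimal policies for the two problems on the right. Let $X$ be the starting point of the first, and $x_1+Q_B$ the starting box of the second. Let $U$ be independent and uniform on $2Q_B$. Start at $X+x_1+U$, and play the first policy as though from $X$.

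On success, the position is congruent modulo $V$ to $x_1+z+U$, where $z\in Q_B$ is independent of $U$. With conditional probability $2^{-h}$ we have $z+U\in Q_B$, and it is then uniform there. Now play the second policy. Part (a), with $R=3$, gives the assertion.

(c) Choose the $M_i^0$ independently and uniformly among the integers with $N_i/2\le M_i^0+1\le N_i$, and apply the exchange principle. After these draws, add to the position an independent uniform point of $Q_B$, and enlarge the target to $V+2Q_B$. The resulting position has independent components in the spaces $H_i$.

If $B_i\ge N_i$, the law of the $i$th component is a mixture of uniform laws on translates of the $i$th factor of $Q_B$. If $B_i<N_i$, then by (3) its density, measured from the starting point, is at most
$$CN_i^{-1-d_i/2}\exp(-c|\beta_i|^2/N_i),$$
and it vanishes for $|\tau_i|>2N_i$. The joint law is therefore at most $C$ times a mixture of uniform laws on translates of $Q_{N\vee B}$. A budget $2N$ suffices for the remaining draws, and (a) completes the proof. ∎

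By (a), changing the components of $N$ and $B$ by factors between $1/R$ and $R$ changes $P_V$ and $G_V$ by a factor at most $R^C$.

## §4. Passage to Brownian Motion

Let $e\ge0$ be a vector of $\mathbb R^q$, and suppose that $V$ is invariant under $D_{R^e}$ for all $R>0$. By Lemma 1(b) and (3.1), the function $R\mapsto cG_V(1,R^{-e})$ is supermultiplicative on $R\ge1$. Hence the limit
$$\Lambda(V,e)=-\lim_{R\to\infty}\frac{\log G_V(1,R^{-e})}{\log R} \tag{1}$$
exists. It is finite and non-negative, and it does not increase when $V$ is enlarged. On its domain it is positively homogeneous in $e$ and, by Lemma 1(a), Lipschitz.

The subspaces we need are the initial subspaces of $W$, in the sense of the theory of Gröbner bases [12]. Given $a\ge0$, assign the *order* $a_i$ to $\tau_i$, and the order $a_i/2$ to the components of $\beta_i$. The *leading part* of a non-zero vector of $H$ is obtained by keeping only its non-zero coordinates of least order. Let $W_a$ be the span of the leading parts of the vectors of $W$.

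The comparisons among the numbers $0,a_i,a_i/2$ divide the orthant $a\ge0$ into finitely many *cells*, and $W_a$ depends only on the cell of $a$. It is the direct sum of its parts of each order. It is therefore invariant under $D_{R^e}$ for every $e$ in the linear span of that cell.

For $a\neq0$, let $g(a)$ be the least positive difference among the numbers $0,a_i,a_i/2$. Arrange the coordinates by increasing order, and take a basis of $W$ in echelon form. Its leading parts form a basis of $W_a$. Two consequences follow. Each non-zero vector of $W_a$ involving a single order is itself a leading part. Also,

(2) a unit vector of either of the spaces $W_a$, $D_{n^a}^{-1}W$ lies within $O(n^{-g(a)})$ of the other.

For $S\subset I$, put $F_S=\bigoplus_{i\notin S}H_i$.

**Lemma 2.** *Let $0\le b\le a\ne0$, with $a_i-b_i\le g(a)/(4h)$ for all $i$. Let $S$ contain every $i$ with $b_i<a_i$, and put $V=W_a+F_S$. Then*
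$$P_W(n^a,n^b)=n^{o(1)}\,G_V(1,n^{b-a}).$$

**Proof.** Write $g=g(a)$. We first compare $P_W(n^a,n^b)$ with $G_W(n^a,n^b)$. By (3.1), both are at least $n^{-g/4}$.

Zhai [13, Theorem 1.1] proved the following. The sum of $j$ independent copies of a centered vector in $\mathbb R^k$, bounded in norm by $A$, can be coupled with a Gaussian vector of the same mean and covariance so that the root mean square difference is at most $5\sqrt k\,A(1+\log j)$.

If $a_i>0$, then $a_i\ge2g$. Cut the $i$th stack of each kind into blocks of length $\lceil n^{a_i-g}\rceil$. At most $n^g+1$ blocks are relevant. Couple corresponding blocks so that their totals satisfy Zhai's estimate, different pairs being independent.

By Kolmogorov's inequality, the space coordinates of the two stacks differ by at most $n^{a_i/2-g/4}$ at all ends of blocks, except with probability $O(n^{-g/2}\log^2n)$. Within a block the time coordinate moves by $O(n^{a_i-g})$. Outside a negligible event, the space coordinate moves by $O(r_nn^{(a_i-g)/2})$.

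A policy for either kind of stack can now be imitated with the other. Whenever the given policy enters a new block, the imitator draws the whole of its own block and generates the companion block from its conditional law. Stacks with $a_i=0$ are simulated and never drawn from. This is a policy with budget $2n^a$. Except with probability $o(n^{-g/4})$, the two final positions differ by a vector of $r_nQ_{n^b}$. Lemma 1(a) and (3.1) therefore give
$$P_W(n^a,n^b)=n^{o(1)}G_{W'}(1,B),\qquad W'=D_{n^a}^{-1}W,\quad B=n^{b-a}.$$

Let $V_1,V_2$ be $W'$ and $V$ in either order. By (2), and since $B_i=1$ for $i\notin S$, every vector of $V_1$ of length $O(r_n)$ lies in $V_2+O(r_n)Q_B$.

Take a nearly optimal policy for $G_{V_1}(1,B)$. By confinement, its starting box lies within $O(r_n)$ of $V_1$. After a translation along $V_1$, it lies within $O(r_n)$ of the origin. Outside a negligible event, a successful play then ends in $V_2+O(r_n)Q_B$. Hence $G_{V_1}(1,B)\le n^{o(1)}G_{V_2}(1,B)$, by Lemma 1(a). ∎

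## §5. A Variational Problem

By a *path* we mean a Lipschitz function $a(s)\ge0$ on a compact interval, with non-increasing components.

A set of real numbers has only countably many points isolated on the right. Thus almost every $s$ is a limit of values $s'>s$ for which $a(s')$ lies in the cell of $a(s)$. The derivative $\dot a(s)$ then belongs to the span of that cell, and we may define the *length* of the path as
$$\int\Lambda\bigl(W_{a(s)},-\dot a(s)\bigr)\,ds. \tag{1}$$

**Theorem 1.** *For $a\ge b\ge0$ the limit*
$$\rho(a,b)=-\lim_{n\to\infty}\frac{\log P_W(n^a,n^b)}{\log n} \tag{2}$$
*exists, uniformly on bounded sets. It equals the least length of a path from $a$ to $b$.*

**Proof.** Denote by $\rho_n(a,b)$ the quantity whose limit is taken, including the sign. It vanishes for $a=b$, and by Lemma 1(a),
$$|\rho_n(a,b)-\rho_n(a',b')|\le C\bigl(|a-a'|+|b-b'|+1/\log n\bigr).$$
Every sequence of real values $n\to\infty$ therefore has a subsequence along which $\rho_n$ converges, uniformly on bounded sets, to a non-negative Lipschitz function $\rho$. We work along such a subsequence and show that $\rho$ is the least length. This will prove the theorem.

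The function $\rho$ is non-increasing in its second argument. By Lemma 1(b),
$$\rho(a,b)\le\rho(a,z)+\rho(z,b),\qquad a\ge z\ge b. \tag{3}$$
The main step is the following assertion.

(4) *If $a\ge b$ and $a\ne b$, then equality holds in (3) for some $z$ distinct from $a$ and $b$.*

*Case 1: $\gamma=\rho(a,b)>0$.* Let $x_0+Q_{n^a}$ be the starting box of a nearly optimal policy for $P_W(n^a,n^b)$. Start instead uniformly on $x_0+CQ_{n^a}$, with $C$ large, and first draw $\lfloor n^{a_i}\rfloor$ steps from the $i$th stack. On an event whose probability is bounded below, the position is then uniform on the original box, and we continue with the given policy. The new policy succeeds with probability at least $n^{-\gamma+o(1)}$, and its counts lie between $\lfloor n^a\rfloor$ and $2n^a$.

Consider a completed play and a moment in it. Let $M'$ count the draws made after that moment. Let $N$ be the vector of powers of $2$ with $N\le M'+1<2N$, and call
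$$z=(\log_nN\vee b)\wedge a$$
the *profile* at that moment. There are $O(\log^qn)$ possible values of $N$. The profile begins within $O(1/\log n)$ of $a$, changes by $O(1/\log n)$ at each draw, and ends at $b$. On a successful play satisfying (3.2), the position at a moment with profile $z$ lies in
$$A_z=W+Cr_nQ_{n^z}.$$

The profile depends on the future, so we stop according to the position. Let $T$ be the first moment at which the position lies in $A_z$ for some possible profile $z$ with $\rho(a,z)\ge\gamma/2$. By Lemma 1(a), summed over $z$, such a moment occurs with probability at most $n^{-\gamma/2+o(1)}$. It does occur on every successful play, since $z=b$ qualifies.

On a successful play satisfying (3.2), the actual profile $z$ at time $T$ obeys
$$\rho(a,z)\le\gamma/2+O(1/\log n). \tag{5}$$
If $T=0$, this holds because $z$ is close to $a$. If $T>0$, the profile one draw earlier had $\rho(a,\cdot)<\gamma/2$, by the definition of $T$.

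Condition on the history up to $T$. By Lemma 1(c), the probability of succeeding with a given value of $N$ at time $T$ is at most
$$CP_W(N\vee n^b,n^b)=n^{-\rho(z,b)+o(1)}.$$
Summing over $N$, we find a profile $z_n$ satisfying (5) for which
$$n^{-\gamma}\le n^{-\gamma/2-\rho(z_n,b)+o(1)}.$$
A limit point $z$ of the $z_n$ has $\rho(a,z)\le\gamma/2$ and $\rho(z,b)\le\gamma/2$. By (3) both are equalities, and (4) follows.

*Case 2: $\rho(a,b)=0$.* Let $S=\{i:b_i<a_i\}$. Let $e$ agree with $a$ on $S$ and vanish elsewhere. Put
$$a(s)=a-se\quad(0\le s\le1),\qquad V_s=W_{a(s)}+F_S\quad(0\le s<1).$$
The space $V_s$ contains $F_S$ and is invariant under $D_{R^{a(s)}}$. Since $a(s)=(1-s)e$ on $S$, it is also invariant under $D_{R^e}$.

We claim that $V_0\subset V_s$. Let $y\in W$, and suppose that its leading part with respect to $a$ has a non-zero component $y'$ in $\bigoplus_{i\in S}H_i$. Passing to $a(s)$, with $s>0$, multiplies the orders belonging to $S$, which are positive, by $1-s$. It leaves the other orders unchanged. The new leading part of $y$ is therefore exactly $y'$, which proves the claim.

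By Lemma 2, for $s'>s$ sufficiently close to $s$,
$$\rho\bigl(a(s),a(s')\bigr)=(s'-s)\Lambda(V_s,e). \tag{6}$$
For $s=0$ and $s'$ small we have $a(s')\ge b$, so the left side is at most $\rho(a,b)=0$. Hence $\Lambda(V_0,e)=0$, and the claim gives $\Lambda(V_s,e)=0$ for all $s<1$.

By (6), (3) and continuity, $\rho(a(s),a(1))=0$ for every $s$. Now $a(1)\le b$. For small $s>0$, the point $z=a(s)$ thus satisfies $\rho(a,z)=\rho(z,b)=0$. This completes the proof of (4).

We pass from (4) to a path by Menger's argument [10]. Consider the totally ordered sets with greatest element $a$ and least element $b$ on which (3) is an equality for every ordered triple. By Zorn's lemma there is a maximal one, and by continuity it is closed.

It has no two adjacent elements, for (4) would supply a point to insert between them. The enlarged set would still qualify, because additivity along a finite decreasing chain from $a$ to $b$ forces equality in (3) for every triple of that chain. The sum of the components therefore maps the maximal set one-to-one onto an interval. This parametrizes it as a path along which $\rho$ is additive.

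Finally, let $a(s)$ be any path from $a$ to $b$, and put $f(s)=\rho(a,a(s))$. This function is Lipschitz. If $s'>s$ is close to $s$ and $a(s')$ lies in the cell of $a(s)$, then (3) and Lemma 2, with $S=I$, give
$$f(s')-f(s)\le\rho\bigl(a(s),a(s')\bigr)=\Lambda\bigl(W_{a(s)},a(s)-a(s')\bigr).$$
Thus $f'(s)\le\Lambda(W_{a(s)},-\dot a(s))$ almost everywhere, with equality on the path just constructed. Integration completes the proof. ∎

## §6. The Recurrence Relation

It remains to say on which scales the operations can be used in collecting $nt$. Call $a\in[0,1]^q$ *admissible* if the following two conditions can be met together.

(1) (a) There is a representation (2.2) in which $\theta_i=0$ unless $a_i=1$.

(b) There is a vector $y\in W_a$ whose time coordinates satisfy $\theta_i+\tau_i(y)>0$ whenever $a_i>0$.

Admissible vectors exist: take any representation (2.2), let $a$ be the indicator of its support, and let $y=0$. Below we regard $\theta$ as a vector of $H$ with zero space coordinates, so that $L\theta=t$.

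**Theorem 2.** *Under the conditions (1.2), if $x_n\in\mathbb Z^d$ and $x_n=nt+O(1)$, then*
$$u(x_n)=\lambda^nn^{-\alpha+o(1)},$$
*where $\lambda$ is given by (2.1), and*
$$\alpha=\inf\int\Lambda\bigl(W_{a(s)},-\dot a(s)\bigr)\,ds. \tag{2}$$
*The infimum is over all paths from an admissible vector to $0$. In particular, $\alpha$ depends only on $t$ and on the means and covariances of the critical distributions $\mu_i$.*

**Proof.** By Theorem 1, $\alpha$ is the infimum of $\rho(a,0)$ over admissible $a$. We must show that $v(x_n)=n^{-\alpha+o(1)}$.

*The lower bound.* Let $a,\theta,y$ be as in (1). By (4.2) there are points $X_n\in n\theta+W$ with
$$D_{n^a}^{-1}X_n\to\theta+y.$$
Thus $LX_n=nt$, and the time coordinate $\tau_i(X_n)$ is positive and of exact order $n^{a_i}$ whenever $a_i>0$.

Fix a small $\epsilon>0$, and put $N=n^{(1-\epsilon)a}$. Take a nearly optimal policy for $P_W(N,1)$. By confinement, its starting box $x_0+Q_N$ may be translated along $W$ so as to lie in $Cr_nQ_N$.

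Start at $X_n$. For each $i$ with $a_i>0$, draw a number of steps chosen uniformly between $\tau_i(X_n)/2$ and $2\tau_i(X_n)$. Let $Y$ be the resulting position. Let $U$ be independent and uniform on $C'r_nQ_1$, where $C'$ is large. We claim that on $x_0+Q_N$ the density of $Y+U$ is at least
$$n^{-o(1)}/|Q_{n^a}|\ \ge\ n^{-h\epsilon-o(1)}/|Q_N|.$$

Indeed, if $a_i>0$, reaching a given point of the box calls for $(1+o(1))\tau_i(X_n)$ draws and a space displacement $O(n^{a_i/2})$. By the local estimates of §3, we come within a bounded distance of its $i$th component with probability at least $cn^{-a_i(1+d_i/2)}$. If $a_i=0$, the $i$th components of $Y$ and of the given point are both $O(r_n)$, and the range of $U$ covers their difference. This proves the claim.

Now follow the chosen policy as though from $Y+U$. On success, the actual position lies within $O(r_n)$ of $W$. Hence we collect a total of $nt+O(r_n)$ with probability at least
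$$n^{-\rho((1-\epsilon)a,\,0)-h\epsilon-o(1)}. \tag{3}$$

Apply this with $n-Ar_n$ in place of $n$, where $A$ is a large constant. What remains to be collected of $x_n$ is a lattice vector $Ar_nt+O(r_n)$, the implied constant being independent of $A$. By (1.2b), for large $A$ this vector is a real combination of all the steps with coefficients between $cr_n$ and $Cr_n$.

Round these coefficients down. The remainder is a bounded lattice vector, and hence a bounded integer combination of steps. The vector is therefore a sum of $O(r_n)$ steps. It can be collected with probability at least $\exp(-Cr_n)=n^{-o(1)}$. Letting $\epsilon\to0$ in (3), and varying $a$, we obtain $v(x_n)\ge n^{-\alpha-o(1)}$.

*The upper bound.* Take an optimal policy for collecting $x_n$. By (1.2a), a successful play has $O(n)$ steps. Survival through more than $\log^2n$ non-critical operations is negligible. By the lower bound just proved, negligible events may be discarded.

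Regard the outcomes of the non-critical operations as auxiliary variables. We then have a policy in the sense of §3. On success, its total displacement $Z\in H$ satisfies
$$LZ=nt+O(\log^2n). \tag{4}$$
Started at any point of $L^{-1}(nt)$, it therefore stops in $W+Q_B$, where every component of $B$ is $\log^5n$.

Classify the successful plays satisfying (3.2) and (4) by the vector $N$ of powers of $2$ with $N\le M+1<2N$. There are $O(\log^qn)$ classes. For the most probable class, Lemma 1(c) gives
$$v(x_n)\le n^{o(1)}P_W(N\vee B,B).$$
From any sequence of values of $n$, extract a subsequence on which $\log_nN\to a\in[0,1]^q$. By Theorem 1, $v(x_n)\le n^{-\rho(a,0)+o(1)}$ along it. It suffices to prove that $a$ is admissible.

A play of the chosen class provides a vector $Z$ satisfying (4), with
$$\tau_i(Z)\ge0,\qquad \tau_i(Z)+1=n^{a_i+o(1)},\qquad|\beta_i(Z)|\le n^{a_i/2+o(1)}.$$
Dividing (4) by $n$ shows that $t$ lies in the closed cone spanned by the $m_i$ with $a_i=1$. This gives $\theta$ as in (1a).

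By (4), $Z-n\theta$ lies within $O(\log^2n)$ of a vector of $W$. The image of that vector under $D_{n^a}^{-1}$ has length at most $n^{o(1)}$. By (4.2) it lies within $n^{-g(a)+o(1)}$ of some $y\in W_a$. For $a_i>0$ we obtain
$$\theta_i+\tau_i(y)=n^{-a_i}\tau_i(Z)+O\bigl(n^{-g(a)+o(1)}\bigr).$$
The first term on the right is at least $n^{-o(1)}$, so the sum is positive for large $n$. This is (1b). ∎

## §7. A Dynamic Programming Problem

Consider the decision process of [3, §4] with $d$ commodities in place of one. There are finitely many operations. Operation $i$ delivers a vector $k$ of non-negative integers with probability $p_i(k)$, and the process goes on. With the remaining probability it ends the process. We assume the following.

(1) (a) Each $p_i$ has finite support, and each operation has a positive probability of ending the process.

(b) Each commodity is delivered with positive probability by some operation.

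Let $U(x)$ be the largest probability of accumulating at least $x_j$ units of the $j$th commodity, for every $j$.

**Theorem 3.** *Under the conditions (1), for every vector $t$ with positive components there are $\lambda>0$ and $\alpha\ge0$ such that $U(nt)=\lambda^nn^{-\alpha+o(1)}$.*

**Proof.** Adjoin $d+1$ riskless operations. One does nothing, and each of the others discards one unit of one commodity. Adjoin also a coordinate counting the stages. Let $u(m,x)$ be the largest probability of completing $m$ stages with a net total of exactly $x$. It satisfies a recurrence of the form (1.1) on $\mathbb Z^{1+d}$.

Clearly $u(m,x)\le U(x)$. Conversely, let $x\ge0$. If an optimal policy for $U(x)$ succeeds within $m/C$ stages, there is time to discard the surplus and then wait. It survives longer with probability at most $C\exp(-cm)$. Hence
$$u(m,x)\le U(x)\le u(m,x)+C\exp(-cm).$$

Let $x_n$ be $nt$ with its components rounded up. By (1b), $U(nt)=U(x_n)\ge\exp(-Cn)$. For a large fixed integer $A$, it follows that $U(nt)\sim u(An,x_n)$.

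The steps generate $\mathbb Z^{1+d}$. By (1b), the convex hull of their last $d$ coordinates contains $0$ in its interior. Thus $(A,t)$ is interior to their cone when $A$ is large, and Theorem 2 applies. ∎

## §8. An Analogue of a Result of Armstrong and Zeitouni

In the elliptic case of [2], the exponent of the walk is that of a single Brownian problem. When the drifts differ, the corresponding hypothesis reduces (6.2) to an average of two such exponents.

Let $E$ be the span of the $m_i$, $i\in I$. For non-empty $S\subset I$, with indicator vector $1_S$, put
$$V^S=\Bigl\{(\tau,\beta):\ \sum_{i\in S}\tau_im_i=0,\ \ \sum_{i\in S}\sigma_i\beta_i\in E\Bigr\},\qquad \alpha_S=\Lambda(V^S,1_S).$$
Let $J$ be the set of those $i$ for which $\theta_i>0$ in some representation (2.2).

**Theorem 4.** *If, in addition to (1.2), the steps of each critical operation span $\mathbb R^d$, then*
$$\alpha=\tfrac12(\alpha_J+\alpha_I).$$

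**Proof.** The hypothesis says that $m_i$ and the range of $\sigma_i$ together span $\mathbb R^d$, for each $i\in I$.

We first show that $\alpha_{S'}\le\alpha_S$ when $S\subset S'$. In the problem for $S'$, start the time coordinates belonging to $S'\setminus S$ in $[0,2]$, and run them down to zero. With probability bounded below, the corresponding space coordinates are then bounded. By the hypothesis, they can be exchanged, modulo $V^{S'}$, for a bounded shift of the space coordinates of one operation in $S$. If the starting box for $S$ has been enlarged by a constant factor, this shift costs only a constant factor in probability. We then follow a policy for $S$ and apply Lemma 1(a).

Next, the vector $a=1_J+\frac121_{I\setminus J}$ is admissible. Take $\theta$ positive on $J$. If $J=I$, take $y=0$. Otherwise choose $j\in J$ and solve
$$\sum_{i\notin J}m_i+\tau_jm_j+\sigma_j\beta_j=0.$$
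This defines a vector of $W$, whose leading part serves as $y$.

Follow the straight segments from $a$ to $\frac121_I$, and from there to $0$. Inside the first segment, the space coordinates belonging to $J$ have lower order than all time coordinates. Hence $W_{a(s)}+F_J\supset V^J$. Inside the second, similarly, $W_{a(s)}\supset V^I$. By Lemma 2, adding $F_J$ does not change the element of length on the first segment. The length of the path is therefore at most $\frac12\alpha_J+\frac12\alpha_I$.

For the converse, let $a$ be any admissible vector. We claim that $a_i\le\frac12$ for $i\notin J$. The $m_i$ with $i\in J$ are those lying in the smallest face of the cone of means that contains $t$. Some linear form $f$ therefore vanishes on them and is positive on the other $m_i$.

Suppose that $\omega=\max_{i\notin J}a_i>\frac12$. Since $\theta$ vanishes outside $J$, the vector $y$ of (6.1b) has $\tau_i(y)>0$ for each $i\notin J$ with $a_i=\omega$. The part of $y$ of order $\omega$ is the leading part of some $y'\in W$. All space coordinates of $y'$ vanish, their orders being less than $\omega$. Its time coordinates outside $J$ are non-negative and not all zero. Thus $f(Ly')>0$, which is impossible. This proves the claim.

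Along a path from $a$ to $0$, let $\mu(s)=\max_ia_i(s)$, and let $S$ be the set of indices attaining the maximum. When $\mu>0$ we have $W_{a(s)}\subset V^S$. For a leading part of order $\mu$ is a linear relation among the $m_i$, $i\in S$. One of order $\mu/2$ has no time coordinates in $S$ and satisfies $\sum_{i\in S}\sigma_i\beta_i\in E$. One of any other order has no coordinates in $S$ at all.

The element of length is therefore at least $-\dot\mu\,\alpha_S\,ds$. We have $\alpha_S\ge\alpha_I$ always, and $\alpha_S\ge\alpha_J$ while $\mu>\frac12$, since then $S\subset J$. As $\mu$ falls from $1$ to $0$, the length is at least $\frac12\alpha_J+\frac12\alpha_I$. ∎

## §9. An Example

Let $d=\kappa+2$, with $\kappa=1$ or $2$, and let $t=(1,0,\dots,0)$. Let $y$ range over $\{-1,0,1\}$ and $z$ over $\{-1,0,1\}^\kappa$. Take three operations, each assigning equal probabilities, of total $1$, to its steps:

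(1) (a) the steps $(1,y,z)$;

(b) the steps $(0,1,z)$;

(c) the single step $(0,1,0)$.

To collect $nt$, operation (a) must be used exactly $n$ times. By the exchange principle these uses may come first. There then remains a vector $(0,Y,Z)$, where $Y$ and $Z$ are independent symmetric random walks of $n$ steps.

Success is now possible precisely when $Y\ge0$ and the walk formed by the last $\kappa$ coordinates of operation (b) visits $Z$ within $Y$ steps. It is achieved by using (b) until that visit and (c) afterwards.

Let $R(j)$ be the expected number of sites visited by this walk in $j$ steps. The probability that $Z=z$ is $O(n^{-\kappa/2})$, and is of exactly that order for $|z|=O(n^{1/2})$. Since $R$ is increasing and subadditive,
$$u(nt)\asymp n^{-\kappa/2}R(\lceil n^{1/2}\rceil),$$
where $\asymp$ means that the ratio lies between positive constants.

For $\kappa=1$ we have $R(j)\asymp j^{1/2}$, and for $\kappa=2$ we have $R(j)\asymp j/\log j$; cf. [6]. Hence
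$$u(nt)\asymp n^{-1/4}\quad(d=3),\qquad\qquad u(nt)\asymp\frac{n^{-1/2}}{\log n}\quad(d=4). \tag{2}$$

The first formula shows the effect of using operations on two different scales. The second shows that the term $o(1)$ in Theorem 2 is necessary. Multiplying each $p_i(k)$ by $3^{(2\kappa+1)k_1+\kappa k_2}$ makes all coefficients integers and multiplies $u(nt)$ by $3^{(2\kappa+1)n}$. Both phenomena therefore occur among the recurrences of [7].

## BIBLIOGRAPHY

1. Armstrong, S. N., and Trokhimtchouk, M., "Long-time asymptotics for fully nonlinear homogeneous parabolic equations", Calc. Var. Partial Differential Equations 38 (2010), 521–540.

2. Armstrong, S. N., and Zeitouni, O., "Local asymptotics for controlled martingales", Ann. Appl. Probab. 26 (2016), 1467–1494.

3. Bellman, R., "On a Quasi-Linear Equation", RAND Paper P-575, 1954.

4. Bhattacharya, R. N., and Ranga Rao, R., *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

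5. Diaconis, P., and Fulton, W., "A growth model, a game, an algebra, Lagrange inversion, and characteristic classes", Rend. Sem. Mat. Univ. Politec. Torino 49 (1991), 95–119.

6. Dvoretzky, A., and Erdős, P., "Some problems on random walk in space", Proc. Second Berkeley Symposium, 1951, 353–367.

7. Eppstein, D., "Quasiconvex Analysis of Backtracking Algorithms", arXiv:cs/0304018.

8. Gurel-Gurevich, O., Peres, Y., and Zeitouni, O., "Localization for controlled random walks and martingales", arXiv:1309.4512.

9. Mandelbaum, A., and Vanderbei, R. J., "Optimal stopping and supermartingales over partially ordered sets", Z. Wahrsch. Verw. Gebiete 57 (1981), 253–264.

10. Menger, K., "Untersuchungen über allgemeine Metrik", Math. Ann. 100 (1928), 75–163.

11. Ney, P., and Spitzer, F., "The Martin boundary for random walk", Trans. Amer. Math. Soc. 121 (1966), 116–132.

12. Sturmfels, B., *Gröbner Bases and Convex Polytopes*, Amer. Math. Soc., 1996.

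13. Zhai, A., "A high-dimensional CLT in $W_2$ distance with near optimal convergence rate", arXiv:1602.05565.
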